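\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}
\title{On the Sample Complexity of Constant Fitting in Symbolic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Sample Complexity of Constant Fitting}
\institute{}
\maketitle

\begin{abstract}
Symbolic regression (SR) selects an expression tree and fits the numerical constants at its leaves. If there are $p$ constants in a Euclidean ball of radius $R$, and predictions are $G$-Lipschitz in them, the known cost of constant fitting on $m$ samples is $RG\sqrt{p/m}$. This is optimal for general Lipschitz models. We ask whether an expression tree, which reads each constant only once, can attain it, and show that it cannot. For trees of any depth with continuous operators of bounded arity, $p^{o(1)}$ samples suffice to bring the generalization gap below any fixed fraction of $RG$. At the rate $1/\sqrt m$, the factor $\sqrt p$ improves to $p^{1/2-\kappa}$, where $\kappa>0$ depends only on the arity. No Lipschitz condition is imposed on individual operators. We also show that some positive power of $p$ is unavoidable at that rate, already for arithmetic with $\exp$ and $\log$.
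\keywords{Symbolic regression \and Genetic programming \and Generalization bound \and Covering number.}
\end{abstract}

\section{Introduction}

Symbolic regression (SR) describes data by an explicit formula. In genetic programming (GP)~\cite{koza}, the formula is a tree found by evolutionary search, and the constants at its leaves are often tuned by a numerical optimizer~\cite{kommenda}. Both stages adapt the model to the sample, so both can overfit.

Nomura, Hamano and Ono~\cite{nho} separate these two effects in a generalization bound. Its structure-selection term counts the candidate trees. Its constant-fitting term is $RG\sqrt{p/m}$, where $m$ is the sample size, $p$ is the number of constants, $R$ bounds their Euclidean norm, and $G$ bounds the sensitivity of predictions to them. The proof of this term applies to every Lipschitz family with $p$ parameters. In their model, however, each constant occupies a single leaf, and each subtree passes a single number to its parent. Can a model with these restrictions really incur the full cost of $p$ parameters?

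Earlier results leave this undecided. For linear models the factor $\sqrt p$ is absent~\cite{mohri}. For general Lipschitz families, uniform convergence at fixed accuracy was shown to require $\Omega(\log p)$ samples by Shalev-Shwartz et al.~\cite{ssss}, and $\Omega(p)$ samples by Feldman~\cite{feldman}, even for smooth convex functions. Bounds on the VC dimension of programs~\cite{gj,amb} are at least linear in $p$. Kocabay et al.~\cite{kocabay} bound the complexity of function trees by applying vector contraction~\cite{maurer} at every node. This needs Lipschitz operators and loses a constant factor per level, hence a power of $p$ even for balanced trees. Size-independent bounds for neural networks~\cite{grs,magen} rely on norm and Lipschitz bounds for every layer, which a bound on $G$ does not provide.

In this paper, we show that the tree removes almost all of the dependence on $p$. The only assumption we add to those of~\cite{nho} is that subexpressions are continuous in the constants. For every $\eta>0$, a gap of $\gamma RG$ is reached with $p^{\eta}\operatorname{poly}(1/\gamma)$ samples, where the previous bound needs order $p/\gamma^2$. Thus the exponent of $p$ at fixed accuracy is $0$ rather than $1$. We also obtain the bound $O(p^{1-2\kappa}/\gamma^2)$, a polynomial improvement at every accuracy. A construction from the Hamming code shows that the factor $p^{o(1)}$ and the rate $1/\sqrt m$ cannot be achieved together.

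The proof compresses the constants into a short random message. Obtaining covers by sampling is Maurey's method~\cite{pisier}, and recursive randomized descriptions were used for neural networks by Daniely and Granot~\cite{dg}. We cut the tree into pieces with one hole, as in Brent's parallel evaluation of formulas~\cite{brent}. The main new step is a linearization lemma. It shows that slightly coarser descriptions of all pieces, together with fine descriptions of a few random pieces, are almost as good as fine descriptions of all of them.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:result} states the upper and lower bounds, and Section~\ref{sec:proof} proves them. Section~\ref{sec:practice} relates them to GP practice, and Section~\ref{sec:conclusion} lists what remains open.

\section{Setup}\label{sec:setup}

\subsection{Data, Risks, and Loss}
We use the model of~\cite{nho}. The sample $S=\{(x_i,y_i)\}_{i=1}^m$ is i.i.d., with inputs in $\cX\subseteq\R^d$. The loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. We write $L(f)$ and $\widehat L_S(f)$ for the population and empirical risks. For independent uniform signs $\zeta_i$, put
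\[
\Rad_S(\cF)=\E_\zeta\sup_{f\in\cF}\frac1m\sum_{i=1}^m\zeta_i f(x_i).
\]
Let $\cN_S(\eps,\cF)$ be the least number of balls of radius $\eps$ that cover $\cF$ in the empirical norm $(\frac1m\sum_i f(x_i)^2)^{1/2}$. All other norms are Euclidean, and logarithms are natural.

\subsection{Expression-tree Structures}
A structure $T$ is a rooted tree whose internal nodes carry real-valued operators of arity at most $a$, where $a\ge2$. Each leaf carries an input variable, a fixed number, or its own learnable constant. Assigning $\theta\in\R^p$ to the $p=p(T)$ learnable leaves gives a predictor $f_{T,\theta}$. Let $\Theta(R)$ be the closed ball of radius $R$ about the origin, in the dimension given by the context, and let
\[
\cF_T(R)=\{f_{T,\theta}:\theta\in\Theta(R)\}.
\]

\subsection{Assumptions}
\begin{definition}[Sensitivity]
A structure $T$ is \emph{$G$-Lipschitz} if
$|f_{T,\theta}(x)-f_{T,\theta'}(x)|\le G\|\theta-\theta'\|$
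for all $x\in\cX$ and $\theta,\theta'\in\Theta(R)$.
\end{definition}

\begin{definition}[Continuity]
A structure $T$ is \emph{continuous} if, for each $x\in\cX$, the value of every node is defined and continuous as a function of $\theta\in\Theta(R)$.
\end{definition}

The first condition is that of~\cite{nho} and concerns only the root. The second is purely qualitative. It holds whenever continuous operators are applied within their domains, and it allows subexpressions to be arbitrarily sensitive.

\section{Main Result}\label{sec:result}

\begin{theorem}[Constant-fitting bound]\label{thm:main}
For every $a\ge2$ and $\eta>0$ there are $C,\beta\ge1$, and a number $\kappa\in(0,1/2)$ depending only on $a$, with the following property. Let $T$ be a continuous $G$-Lipschitz structure with arity at most $a$ and $p\ge1$ learnable constants. Then, for every sample $S$ and every $\gamma\in(0,1]$,
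\begin{equation}\label{eq:cover}
\log\cN_S(\gamma RG,\cF_T(R))\le C\,p^{\eta}\gamma^{-\beta}.
\end{equation}
Moreover,
\begin{equation}\label{eq:rad}
\Rad_S(\cF_T(R))\le C\,RG\,\Psi(p,m),\qquad
\Psi(p,m)=\min\Big\{\Big(\frac{p^\eta}{m}\Big)^{\frac1{\beta+2}},\ \frac{p^{1/2-\kappa}}{\sqrt m}\Big\}.
\end{equation}
Let $\cT$ be a fixed finite set of such structures, each with at most $s$ nodes and with predictions bounded by $B$ in absolute value. With probability at least $1-\delta$, every $f\in\bigcup_{T\in\cT}\cF_T(R)$ satisfies
\begin{equation}\label{eq:gen}
L(f)\le\widehat L_S(f)+C\Big(RG\,\Psi(s,m)+B\sqrt{\frac{\log|\cT|}{m}}+\sqrt{\frac{\log(2/\delta)}{m}}\Big).
\end{equation}
\end{theorem}

The numbers $C,\beta,\kappa$ do not depend on the operators, the depth, or the input dimension. When $\cT$ consists of all trees within a size and a depth budget, \eqref{eq:gen} is the bound of~\cite{nho} with $\sqrt{s/m}$ replaced by $\Psi(s,m)$.

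For the lower bounds, say that $T$ \emph{shatters} $x_1,\dots,x_m$ with margin $\Gamma$ if for every $y\in\{\pm1\}^m$ some $\theta\in\Theta(R)$ has $y_if_{T,\theta}(x_i)\ge\Gamma$ for all $i$. This implies $\Rad_S(\cF_T(R))\ge\Gamma$ on these inputs.

\begin{theorem}[Limits of the improvement]\label{thm:lower}
For every $h\ge1$ and each case below, there are $R,G>0$, a set $\cX$ of $m$ inputs, and a continuous $G$-Lipschitz structure with $p$ learnable constants that shatters $\cX$ with the stated margin.
\begin{enumerate}
\item[(i)] The operators are $+,\times$, with $p=2^{h+1}$, $m=h$, and margin $RG/2$.
\item[(ii)] The operators are $+,-,\times,\div,\exp,\log$, with $p=176^h$, $m=15^h$, and margin $\frac12RG\,p^{1/250}/\sqrt m$.
\item[(iii)] The operators have arity at most $n+1$, for any given $n\ge6$, with $p=n^h$, $m=\lfloor n/6\rfloor^h$, and margin $RG\,p^{1/2-2/\log n}/\sqrt m$.
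\end{enumerate}
\end{theorem}

By (i), the dependence on $p$ cannot be removed altogether. By (ii), the best exponent of $p$ at the rate $1/\sqrt m$ lies strictly between $0$ and $1/2$ for every $a\ge2$. By (iii), it tends to $1/2$ as $a\to\infty$.

\section{Proof}\label{sec:proof}

Section~\ref{sec:split} splits the tree into a bounded number of parts and changes coordinates so that each part is $1$-Lipschitz. Section~\ref{sec:lin} linearizes a single part. Section~\ref{sec:sketch} combines these steps into a recursive encoding of the constants. Sections~\ref{sec:mainproof} and~\ref{sec:lowerproof} prove the two theorems.

\subsection{Splitting the Tree}\label{sec:split}

A piece of a deep tree may have a subtree missing. We therefore work with a slightly more general object.

\begin{definition}[Shapes and queries]
A \emph{shape} is a rooted tree with at most $a$ children per node. At most one leaf is a \emph{hole}. The other leaves, of which there is at least one, are \emph{parameters}. The \emph{size} counts all nodes except the hole.

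A \emph{query} of radius $r$ is a $1$-Lipschitz function $F(z,\theta)$ on $J\times\Theta(r)$, where $z$ is the coordinate of the hole and $J$ is a compact interval (a point if there is no hole). We require continuous functions $F_v$ on $J\times\Theta(r)$, one for each node, such that $F_{\mathrm{root}}=F$, the function at a leaf depends only on the coordinate of that leaf, and the value at every other node is determined by the values at its children.
\end{definition}

Fix an integer $k\ge2$ and put $K=2k(a+1)$. The \emph{inputs} of a connected set of nodes are the children of its members that lie outside it.

\begin{lemma}[Partition]\label{lem:part}
Let $h\ge1$. The non-hole nodes of a shape of size at most $k^h$ can be partitioned into at most $K$ connected parts so that each part containing a parameter has at most $k^{h-1}$ nodes and at most one input.
\end{lemma}

\begin{proof}
Ignore the hole at first. While more than $k^{h-1}$ nodes remain, mark a lowest node whose remaining subtree has more than $k^{h-1}$ nodes, and delete that subtree. This marks at most $k-1$ nodes. In the original tree, each component of unmarked nodes has at most $k^{h-1}$ nodes.

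Now mark the hole, and then all lowest common ancestors of marked nodes. There are at most $2k-1$ marks. Take as parts the single marked nodes other than the hole, and the components of unmarked nodes. There are at most $1+a(2k-1)$ components. None has two inputs, since their lowest common ancestor would be a marked node inside it. A marked parameter is a leaf and has no input. \qed
\end{proof}

Call a part a \emph{block} if it contains a parameter, and a \emph{gate} otherwise. A block is itself a shape, with its input as the hole. We identify each part with its top node and write $u\to v$ when $u$ is an input of $v$. The parameters of a block $v$ form a vector $\theta_v$. For a gate, $\theta_v$ is empty.

\begin{lemma}[Normalization]\label{lem:norm}
Let $F$ be a query of radius $r$, and give the blocks radii $r_j$ with $\sum_jr_j^2=r^2$. On $Q=J\times\prod_j\Theta(r_j)$ there are functions $Y_v$ with $Y_{\mathrm{hole}}=z$, $Y_{\mathrm{root}}=F$, and
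\[
Y_v=\Phi_v\big((Y_u)_{u\to v},\theta_v\big)\qquad\text{for every part }v,
\]
where $\Phi_v$ is defined for all real inputs and is jointly $1$-Lipschitz. If $v$ is a block, then $\Phi_v$, with its input restricted to any compact interval, is a uniform limit of queries of radius $r_v$ for $v$.
\end{lemma}

\begin{proof}
We may take $F_{\mathrm{hole}}=z$. Let $Q_v$ be the product of the factors of $Q$ at or below $v$. It is compact and convex, and $F_v$ maps it onto a compact interval $I_v$.

A \emph{broken path} from $y$ to $y'$ is a finite sequence of segments $[q_1,q_1'],\dots,[q_n,q_n']$ in $Q_v$ with $F_v(q_1)=y$, $F_v(q_i')=F_v(q_{i+1})$, and $F_v(q_n')=y'$. The infimum of the total length is a pseudometric $d_v(y,y')$ on $I_v$. By the intermediate value theorem, a broken path passes through every value between its end values. Hence $d_v(y,y'')=d_v(y,y')+d_v(y',y'')$ for $y\le y'\le y''$. It follows that $d_v(y,y')=|\psi_v(y)-\psi_v(y')|$ for some nondecreasing $\psi_v$. Using a single segment shows that $Y_v=\psi_v\circ F_v$ is $1$-Lipschitz. At the hole, $\psi$ can be the identity. At the root we instead set $Y_{\mathrm{root}}=F$, which is also $1$-Lipschitz.

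Write $Y_v=\phi((F_u)_{u\to v},\theta_v)$ and consider two arguments $(y,\theta_v)$ and $(y',\theta_v')$ of $\phi$. In each $Q_u$ choose a broken path from $y_u$ to $y_u'$, of length $l_u$. Traverse these paths and the segment $[\theta_v,\theta_v']$ simultaneously, at constant speeds, in unit time. This is possible because they involve disjoint sets of coordinates. A jump between segments changes no $F_u$, so it does not change $Y_v$. Between jumps, the point in $Q_v$ has squared speed $\sum_ul_u^2+\|\theta_v-\theta_v'\|^2$. Taking infima gives
\[
|\phi(y,\theta_v)-\phi(y',\theta_v')|^2\le\sum_{u\to v}|\psi_u(y_u)-\psi_u(y_u')|^2+\|\theta_v-\theta_v'\|^2.
\]
Thus $\phi(y,\theta_v)=\Phi_v((\psi_u(y_u))_u,\theta_v)$ with $\Phi_v$ $1$-Lipschitz. Extend $\Phi_v$ by clamping each input to the interval $Y_u(Q_u)$.

For a block with no input, $\Phi_v=Y_v$ is a query. Suppose the block has the input $u$. The function $\psi_u$ is continuous, being monotone with an interval as its image. Let $\iota_n:\R\to I_u$ be the inverse of $y\mapsto\psi_u(y)+y/n$, extended continuously by constants. Then $\psi_u\circ\iota_n$ is $1$-Lipschitz and tends uniformly to the clamp. So $\phi(\iota_n(z),\theta_v)$ is $1$-Lipschitz and tends uniformly to $\Phi_v$. The map $(F_u,\theta_v)$ from $Q_v$ onto $I_u\times\Theta(r_v)$ is a continuous surjection of compact metric spaces, hence a quotient map. Therefore $Y_v$ and all node values of the block are continuous functions of $(F_u,\theta_v)$. Substituting $\iota_n(z)$ for $F_u$ shows that $\phi(\iota_n(z),\theta_v)$ is a query. \qed
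\end{proof}

\subsection{Linearizing One Part}\label{sec:lin}

Suppose each input $z_u$ of a part is within $\sigma_u$ of a center $t_u$, and the vector of centers may move by about $\xi$. Ignoring this motion would enlarge the uncertainty of the output by an amount of order $\xi$. The next lemma tracks the motion linearly with a loss of only $O(\xi^{3/2})$. No smoothness is needed.

Fix $0<\xi\le1/40$ and a finite, possibly empty, list of numbers $\sigma_u,\tau_u\ge0$ with
\begin{equation}\label{eq:small}
\sum_u\sigma_u\tau_u\le\xi,\qquad\sum_u\tau_u^2\le\xi^2.
\end{equation}
Put $\rho^2=\sum_u\sigma_u^2$ and $Z=\prod_u[-\sigma_u-\tau_u,\sigma_u+\tau_u]$. A family $\cC$ of real functions on $Z$ has \emph{spread} $q$ if
\[
(f(z)-f'(z'))^2\le\max\{\|z-z'\|^2,\ 4\rho^2-1\}+4q
\qquad(f,f'\in\cC,\ z,z'\in Z).
\]
The second entry of the maximum will allow us to certify the spread with a bounded number of queries, however large $\rho$ is.

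\begin{lemma}[Linearization]\label{lem:lin}
Let $0\le\mu\le1$ and put
\[
q_0=\mu+\xi^2,\qquad q_1=(1+\xi)\mu+\xi^2,\qquad\sigma=(\rho^2+\mu+20\xi^{3/2})^{1/2}.
\]
If $\cC$ has spread $q_1$, there are $c\in\R$ and a vector $\lambda$ with $|\lambda_u|\le\sigma_u/\sigma$ such that the following holds. For every subfamily $\cC'$ of spread $q_0$ there is a number $g$ with $|g|\le\xi\mu/\sigma$ and
\[
|f(t+e)-c-\langle\lambda,t\rangle-g|\le\sigma
\qquad(f\in\cC',\ |t_u|\le\tau_u,\ |e_u|\le\sigma_u).
\]
\end{lemma}

\begin{proof}
Consider triples $A=(f,t,e)$ with $f\in\cC$ and $t,e$ as above. Put $V(A)=f(t+e)$ and
\[
E(A,A')=4\sigma\big(V(A)-V(A')-2\sigma\big)\le\big(V(A)-V(A')\big)^2-4\sigma^2.
\]
For $z=t+e$ and $z'=t'+e'$, the parallelogram law and \eqref{eq:small} give
\begin{equation}\label{eq:par}
\|z-z'\|^2\le4\rho^2-\|e+e'\|^2+2\langle e-e',t-t'\rangle+4\xi^2,
\end{equation}
and $|\langle e-e',t-t'\rangle|\le4\xi$. Since $\cC$ has spread $q_1$, we get
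\begin{equation}\label{eq:excess}
E(A,A')\le13\xi-\min\{\|e+e'\|^2,1\}.
\end{equation}
We claim that some vector $w$ with $|w_u|\le\sigma_u$ satisfies
\begin{equation}\label{eq:claim}
E(A,A')\le4\langle w,t-t'\rangle+4(q-q_0)
\end{equation}
whenever $f,f'$ lie in a common subfamily of spread $q\in\{q_0,q_1\}$.

If $E$ is never positive, take $w=0$. Otherwise fix $A_+,A_-$ with $E(A_+,A_-)>0$, and let $w$ be the $e$-component of $A_+$. We have $4\langle w,t-t'\rangle\ge-8\xi$, so it suffices to treat pairs with $E(A,A')>-8\xi$. For such a pair,
\[
E(A_+,A')=E(A,A')+E(A_+,A_-)-E(A,A_-)>-21\xi.
\]
As $34\xi<1$, inequality \eqref{eq:excess} gives $\|e+e'\|^2\le21\xi$ and $\|w+e'\|^2\le34\xi$. Hence
\[
\|e-e'-2w\|=\|(e+e')-2(w+e')\|\le17\sqrt\xi.
\]
Substituting this and $\|t-t'\|\le2\xi$ into \eqref{eq:par} yields
\[
\|z-z'\|^2\le4\rho^2+4\langle w,t-t'\rangle+68\xi^{3/2}+4\xi^2.
\]
The right side is also at least $4\rho^2-1$. The definition of spread now gives \eqref{eq:claim}, because $68\xi^{3/2}+8\xi^2\le80\xi^{3/2}$.

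Set $\lambda=w/\sigma$. By \eqref{eq:claim} with $q=q_1$, all values $V(A)-\langle\lambda,t\rangle$ lie in an interval of length $2\sigma+\xi\mu/\sigma$. Let $c$ be its center. By \eqref{eq:claim} with $q=q_0$, the values arising from $\cC'$ lie in a subinterval of length $2\sigma$. Write its center as $c+g$. \qed
\end{proof}

\subsection{Sketching the Constants}\label{sec:sketch}

Let $\wt(\theta)=\sum_i(\lfloor\theta_i^2\rfloor+1)$. This positive integer is additive over blocks, and $\|\theta\|^2\le\wt(\theta)\le\|\theta\|^2+p$ on $\R^p$. Call a number $M$ \emph{$q$-accurate} for a query $F$ at $\theta$ if
\[
(F(z,\theta)-M)^2\le(|J|/2)^2+q\qquad\text{for all }z\in J,
\]
where $|J|$ is the length of $J$.

\begin{definition}[Sketch]
An \emph{$(N,\eps)$-sketch} for a shape consists of a finite set $\Omega$, a randomized encoder sending each $\theta$ with $\wt(\theta)=N$ to a message $\omega\in\Omega$, and a decoder $M(F,\omega)$. For each such $\theta$ and each query $F$ of radius $\sqrt N$, the answer must be $\eps N$-accurate with probability at least $3/4$. The \emph{length} of the sketch is $\log|\Omega|$.
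\end{definition}

The encoder does not know $F$. We use two elementary facts. First, the accurate answers form an interval. By Hoeffding's inequality, the median answer from an odd number $\nu$ of independent messages therefore fails with probability at most $\exp(-\nu/8)$. Second, a decoder extends to uniform limits $F=\lim F_n$ of queries. Indeed, pass to a subsequence along which $M(F_n,\omega)$ converges in $[-\infty,\infty]$ for every $\omega$. For each $\theta$, some set of successful messages recurs infinitely often, and the limiting answers are accurate on that set.

Fix an integer $W\ge1$. Let $H_h(\eps)$ be the least number such that every shape of size at most $k^h$ has an $(N,\eps)$-sketch of at most that length for every integer $1\le N\le W$. Answering with the value of $F$ at the center of its domain gives $H_h(\eps)=0$ for $\eps\ge1$. A shape of size one is a single parameter, and rounding it gives $H_0(\eps)\le\log\lceil\eps^{-1/2}\rceil\le\eps^{-1/2}$.

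From now on, $k$ is large enough that $\sqrt K\ge40\log K$. Put
\[
\xi=K^{-3},\qquad n=\lceil(14\log K)^2\rceil,
\]
and let $\nu=O(\log K)$ be the least odd integer with $18K\xi^{-4}\exp(-\nu/8)\le1/8$.

\begin{lemma}[Refinement from a few blocks]\label{lem:rec}
Let $A=K\log W+n\log K$. For all $h\ge1$ and $\eps>0$,
\[
H_h\Big(\Big(1+\frac{\xi}{\log K}\Big)\eps\Big)\le A+K\nu\,H_{h-1}\big((1+\xi)\eps\big)+n\nu\,H_{h-1}(\eps).
\]
\end{lemma}

\begin{proof}
\emph{The encoder.} Fix a partition from Lemma~\ref{lem:part}. For each block $j$ put $N_j=\wt(\theta_j)$ and $\mu_j=N_j/N$, so that $\sum_j\mu_j=1$. For each block, draw $\nu$ \emph{coarse} messages from an $(N_j,(1+\xi)\eps)$-sketch and $\nu$ \emph{fine} messages from an $(N_j,\eps)$-sketch. Also draw blocks $j_1,\dots,j_n$ from the distribution $(\mu_j)$. All draws are independent. Transmit the numbers $N_j$, all coarse messages, and the indices and fine messages of $j_1,\dots,j_n$. The length is at most the stated bound.

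\smallskip\noindent
\emph{Widths.} Given a query $F$, the decoder applies Lemma~\ref{lem:norm} with $r_j=\sqrt{N_j}$. Measure $z$ and all values $Y_v$ in units of $\sqrt{\eps N}$. Successful fine and coarse answers for block $j$ are then $\mu_j$-accurate and $(1+\xi)\mu_j$-accurate, respectively. Put $\mu_v=0$ for gates, and let $\bar\mu_v$ be the sum of $\mu_j$ over the blocks at or below $v$. Define $\sigma_{\mathrm{hole}}=|J|/2$, $\tau_{\mathrm{hole}}=0$, and
\[
\sigma_v^2=\sum_{u\to v}\sigma_u^2+\mu_v+20\xi^{3/2},\qquad\tau_v=\xi\bar\mu_v/\sigma_v.
\]
Since $\sigma_u^2\ge\bar\mu_u$ and $\sum_{u\to v}\bar\mu_u\le1$, the inputs of every part satisfy \eqref{eq:small}.

\smallskip\noindent
\emph{Centers.} Let $c_{\mathrm{hole}}$ be the midpoint of $J$. Working upwards, we apply Lemma~\ref{lem:lin} at each part $v$, with $\mu=\mu_v$, to obtain $c_v,\lambda_v,g_v$. The families will consist of functions
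\[
f_\vartheta(z)=\Phi_v\big((c_u+z_u)_{u\to v},\vartheta\big),\qquad z\in Z,\quad\vartheta\in\Theta(r_v).
\]
For a gate there is only one such function. It is $1$-Lipschitz, and we let it form both $\cC$ and $\cC'$.

For a block, $Z$ is a point or an interval, and $|Z|^2\le4\rho^2+1$ by \eqref{eq:small}. If $Z$ is a point, it is its own only \emph{test interval}. Otherwise put $\Delta=\xi^2/|Z|$. The test intervals are then the nonempty closed intervals obtained by shortening $Z$ by $i\Delta$ on the left and $i'\Delta$ on the right, for integers $0\le i,i'\le\lceil2/\xi^2\rceil$. There are at most $9\xi^{-4}$ of them. Any $z,z'\in Z$ lie in a test interval $I$ with
\begin{equation}\label{eq:test}
|I|^2\le\max\{|z-z'|^2,\ 4\rho^2-1\}+4\xi^2.
\end{equation}
To see this, take $i,i'$ maximal. If either reaches its limit, then $|I|\le|Z|-2/|Z|$, so $|I|^2\le|Z|^2-2\le4\rho^2-1$. Otherwise $|I|\le|z-z'|+2\Delta$, so $|I|^2-|z-z'|^2\le4|Z|\Delta=4\xi^2$.

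For each test interval $I$, restrict the input of $\Phi_v$, if it has one, to $c_u+I$. This gives a limit of queries. Compute its median coarse answer and its median fine answer. Let $\cC$ consist of those $f_\vartheta$ for which all these coarse answers are $(1+\xi)\mu_v$-accurate at $\vartheta$. Let $\cC'$ consist of the members of $\cC$ for which all the fine answers are $\mu_v$-accurate. If one number is $q$-accurate on $I$ for both $f$ and $f'$, then $(f(z)-f'(z'))^2\le|I|^2+4q$ on $I$. By \eqref{eq:test}, $\cC$ and $\cC'$ therefore have spreads $q_1$ and $q_0$, and Lemma~\ref{lem:lin} applies. Its conclusion is vacuous for an empty family.

Fix the choices in Lemma~\ref{lem:lin} once and for all. Then $c_v$ and $\lambda_v$ depend only on coarse messages at or below $v$, while $g_v$ depends in addition only on the fine messages of $v$ itself. In particular, the queries put to a block are independent of its own messages. By the choice of $\nu$, with probability at least $7/8$ all median answers are accurate at the true parameters. Call this event $\mathcal E$.

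\smallskip\noindent
\emph{An additive correction.} Put $t_{\mathrm{hole}}=0$ and $t_v=\sum_{u\to v}\lambda_{v,u}t_u+g_v$. Expanding gives $t_v=\sum_jg_{v,j}$ over the blocks at or below $v$, where $g_{v,j}$ is $g_j$ times the product of the coefficients $\lambda$ on the path from $j$ to $v$. The bounds $|\lambda_{v,u}|\le\sigma_u/\sigma_v$ telescope, so
\[
|g_{v,j}|\le\xi\mu_j/\sigma_v,\qquad|t_v|\le\tau_v.
\]
On $\mathcal E$, the true function $f_{\theta_v}$ belongs to $\cC'$ at every part. Induction with Lemma~\ref{lem:lin}, using $e_u=Y_u-c_u-t_u$, gives $|Y_v-c_v-t_v|\le\sigma_v$ for every value of the hole. Dropping the subscript at the root, we have
\[
|F(z,\theta)-c-t|\le\sigma\quad(z\in J),\qquad1\le\sigma^2\le(|J|/2)^2+1+20K\xi^{3/2}.
\]

\noindent
\emph{The answer.} From the transmitted messages, the decoder can compute $c$ and
\[
\widehat t=\frac1n\sum_{i=1}^n\frac{g_{\mathrm{root},j_i}}{\mu_{j_i}}.
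\]
It answers $c+\widehat t$. Given all coarse and fine messages, the summands are independent, have mean $t$, and are at most $\xi/\sigma$ in absolute value. By Chebyshev's inequality, $|\widehat t-t|\le3\xi/(\sigma\sqrt n)$ with probability at least $8/9$. Hence, with probability at least $1-\frac18-\frac19>\frac34$, all $z\in J$ satisfy
\[
(F(z,\theta)-c-\widehat t\,)^2\le\sigma^2+\frac{7\xi}{\sqrt n}\le(|J|/2)^2+1+\frac{\xi}{\log K}.
\]
The last step uses that $20K\xi^{3/2}=20\xi/\sqrt K$ and $7\xi/\sqrt n$ are each at most $\xi/(2\log K)$. In the original units this is the required accuracy. \qed
\end{proof}

The expensive term in Lemma~\ref{lem:rec} relaxes the accuracy by about $\xi$, while the cheap term tightens it by only $\xi/\log K$. A large power of $1/\eps$ can therefore absorb the factor $K$.

\begin{corollary}[Length of the sketch]\label{cor:length}
Let $b=2(\log K)/\xi$ and $\Lambda=1+8\nu(n+1)=O(\log^3K)$. Then $H_h(\eps)\le A\Lambda^h\eps^{-b}$ for all $h\ge0$ and $\eps>0$.
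\end{corollary}

\begin{proof}
This holds for $h=0$ and for $\eps\ge1$. Let $\eps'=(1+\xi/\log K)\eps<1$. We have $(1+\xi)^b\ge K$ and $(1+\xi/\log K)^b\le\exp(2)<8$. By Lemma~\ref{lem:rec} and induction,
\[
H_h(\eps')\le A+\nu(1+n)A\Lambda^{h-1}\eps^{-b}\le A\Lambda^h(\eps')^{-b}.
\]
\qed
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:mainproof}

Choose $k$, depending on $a$ and $\eta$, so large that also $\Lambda\le k^{\eta/2}$. Delete from $T$ all subtrees without learnable constants. Then merge each node that has only one remaining child with that child, keeping the upper value. The result is a shape with no hole and fewer than $2p$ nodes, and it does not depend on $x$. For $h=\lceil\log_k(2p)\rceil$ we have $\Lambda^h\le\Lambda(2p)^{\eta/2}$.

Let $W=\lceil p/\gamma\rceil$, and rescale parameters and predictions so that $R=\sqrt W$ and $G=1$. Given $\theta\in\Theta(R)$, put $\tilde\theta=(1-\gamma)\theta$. This changes every prediction by at most $\gamma R$, and
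\[
N=\wt(\tilde\theta)\le(1-\gamma)W+p\le W.
\]
For each $x_i$, the map $\vartheta\mapsto f_{T,\vartheta}(x_i)$ on $\Theta(\sqrt N)$ is a query. Draw $O(\log(2/\gamma))$ messages from an $(N,\gamma^2)$-sketch of $\tilde\theta$, so that each median answer fails with probability at most $\gamma^2$. Clamp the answer for $x_i$ to within $R$ of $f_{T,0}(x_i)$. Its mean squared error is then at most $\gamma^2R^2+\gamma^2(2R)^2=5\gamma^2R^2$.

Averaging over $i$ shows that some list of messages decodes to a vector within $\sqrt5\,\gamma R$ of $f_{T,\tilde\theta}$ in the empirical norm. This vector is determined by $N$ and the list. Thus
\[
\log\cN_S(4\gamma RG,\cF_T(R))\le\log W+O(\log(2/\gamma))\,H_h(\gamma^2).
\]
Corollary~\ref{cor:length} gives \eqref{eq:cover}, after replacing $\gamma$ by $\gamma/4$ and absorbing the logarithms.

All predictors are within $RG$ of $f_{T,0}$. Dudley's inequality~\cite{dudley}, in its truncated form~\cite{sst}, therefore gives an absolute constant $C_0$ such that, for all $\gamma_0\in[0,1]$,
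\[
\Rad_S(\cF_T(R))\le C_0RG\Big(\gamma_0+\frac1{\sqrt m}\int_{\gamma_0}^1\sqrt{\log\cN_S(\gamma RG,\cF_T(R))}\,d\gamma\Big).
\]
The choice $\gamma_0=\min\{1,(p^\eta/m)^{1/(\beta+2)}\}$ gives the first bound in \eqref{eq:rad}.

For the second, let $\beta_1\ge1$ be the exponent in \eqref{eq:cover} for $\eta=1/2$. Take $\gamma_0=0$ and split the integral at $\gamma_1=p^{-1/(4\beta_1)}$. Above $\gamma_1$ the integrand is $O(p^{3/8})$. Below $\gamma_1$, covering the parameter ball gives $\log\cN_S\le p\log(1+2/\gamma)\le2p/\gamma$, which contributes at most $2\sqrt{2p\gamma_1}$. This proves the second bound with $\kappa=1/(8\beta_1)$.

Finally, the Rademacher complexity of a union of $|\cT|$ classes bounded by $B$ exceeds the largest of their complexities by at most $B\sqrt{2\log|\cT|/m}$ \cite[Lemma~1]{nho}. With probability at least $1-\delta$, the gap $L-\widehat L_S$ on a class is at most twice its empirical Rademacher complexity plus $3\sqrt{\log(2/\delta)/(2m)}$~\cite{mohri}. These two facts give \eqref{eq:gen}. \qed

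\subsection{Proof of the Lower Bounds}\label{sec:lowerproof}

\paragraph{Part (i).}
We adapt the example of~\cite{ssss}. Use two constants $\theta_y,\theta_y'$ and one variable $x^{(y)}$ for each $y\in\{\pm1\}^m$, and let $f=\sum_yx^{(y)}\theta_y\theta_y'$. The $i$-th input has $x^{(y)}=y_i$. The gradient has the same norm as the parameter vector, so we may take $R=G=1$. Setting $\theta_y=\theta_y'=1/\sqrt2$ and all other constants to zero gives the predictions $y_i/2$.

\paragraph{Concatenation.}
The other two parts iterate a fixed construction, as in concatenated codes~\cite{forney}. Suppose that for every $\Gamma>0$ there are $1$-Lipschitz functions $g_1,\dots,g_M$ on $\R^n$ whose joint values on $\{\pm\Gamma\}^n$ include all of $\{\pm q\Gamma\}^M$. Start with a single constant, which takes the values $\pm1$. Given the functions $f_{i'}$ of level $h-1$, take $\Gamma=q^{h-1}$ and define level $h$ by
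\[
f_{(i,i')}(\theta^1,\dots,\theta^n)=g_i\big(f_{i'}(\theta^1),\dots,f_{i'}(\theta^n)\big).
\]
These $M^h$ functions of $p=n^h$ constants are $1$-Lipschitz, because the vectors $\theta^l$ are disjoint. Their joint values on $\{\pm1\}^p$ include every vector with entries $\pm q^h$. Indeed, for each $i'$ choose suitable arguments of $g_1,\dots,g_M$, and then choose each $\theta^l$ by induction. With $R=\sqrt p$, $G=1$ and $m=M^h$, the margin is
\begin{equation}\label{eq:gain}
q^h=\frac{RG}{\sqrt m}\Big(\frac{Mq^2}{n}\Big)^{h/2}.
\end{equation}

\paragraph{Part (ii).}
Write the Hamming code of length $15$~\cite{hamming} multiplicatively. Its words are $(\prod_{j\in A_i}z_j)_{i=1}^{15}$ for $z\in\{\pm1\}^{11}$, with nonempty sets $A_i$. Let $e^0$ be the all-ones vector, and for $1\le l\le15$ let $e^l$ have its only $-1$ in position $l$. These $16$ vectors represent the $16$ cosets of the code. So for every $y\in\{\pm1\}^{15}$ there is a permutation $\pi$ of $\{0,\dots,15\}$ for which each coordinatewise product $y\,e^le^{\pi(l)}$ is a codeword. If $z^l$ generates this codeword, then
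\begin{equation}\label{eq:ham}
\sum_{l=0}^{15}e_i^l\prod_{j\in A_i}z_j^l=y_i\sum_{l=0}^{15}e_i^{\pi(l)}=14y_i.
\end{equation}

To multiply signs without increasing sensitivity, use the parity-check operation of iterative decoding~\cite{gallager}:
\[
u\boxplus v=\frac1\lambda\artanh\big(\tanh(\lambda u)\tanh(\lambda v)\big)
=\frac1{2\lambda}\log\frac{\cosh\lambda(u+v)}{\cosh\lambda(u-v)}.
\]
Its gradient has squared norm $\frac12(\tanh^2\lambda(u+v)+\tanh^2\lambda(u-v))\le1$. As $\lambda\to\infty$, it tends uniformly to $\operatorname{sign}(uv)\min\{|u|,|v|\}$. Iterating it on distinct coordinates, and then using the Cauchy--Schwarz inequality, shows that
\[
g_i(z^0,\dots,z^{15})=\frac1{4\lambda}\sum_{l=0}^{15}e_i^l\,\artanh\prod_{j\in A_i}\tanh(\lambda z_j^l)
\]
is $1$-Lipschitz on $\R^{176}$. By \eqref{eq:ham}, the limits of these functions satisfy the hypothesis of concatenation with $n=176$, $M=15$ and $q=7/2$. Here
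\[
\frac{Mq^2}{n}=\frac{735}{704}>176^{1/125}.
\]
For fixed $h$, a sufficiently large finite $\lambda$ retains half the margin \eqref{eq:gain}, which is the claimed bound.

It remains to write all these functions as one tree. Each of the expressions $\tanh u=1-2/(1+\exp(2u))$ and $\artanh u=\frac12\log(2/(1-u)-1)$ reads $u$ once. Replace the product over $A_i$ by $\prod_{j=1}^{11}(\chi_j\tanh(\lambda z_j^l)+1-\chi_j)$, where $\chi_j$ indicates whether $j\in A_i$. For each level, supply the numbers $\chi_j$ and $e_i^l$ as input variables, and supply $\lambda$ and the numerals in the same way. Every operator then stays inside its domain for all parameter values.

\paragraph{Part (iii).}
As in~\cite{feldman}, use the packing bound that $\{\pm1\}^n$ contains at least $2^{n/6}$ points with pairwise inner products at most $n/2$. Their pairwise distances are at least $\sqrt n$. Put $M=\lfloor n/6\rfloor\ge n/12$ and label $2^M$ of them as $z^y$, for $y\in\{\pm1\}^M$. The function $g_i(z^y)=y_i\sqrt n/2$ is $1$-Lipschitz, and $g_i(z)=\min_y(g_i(z^y)+\|z-z^y\|)$ extends it to $\R^n$. Interpolating linearly in $i$ gives one continuous operator of arity $n+1$. Concatenate the functions $\Gamma g_i(z/\Gamma)$, with $i$ and $\Gamma$ supplied as input variables. Here $q=\sqrt n/2$ and $Mq^2/n\ge n/48$. Since $\log48<4$, \eqref{eq:gain} gives the claim. \qed

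\begin{remark}[Continuity is needed]\label{rem:cont}
For $h=1$, the last construction shatters at least $p/12$ inputs with margin $RG/2$. Two discontinuous binary operators reproduce it for all $p$. An injection $\R^2\to\R$ packs the constants into one number. A second operator receives that number and a code for $(p,i)$, and returns $g_i(\theta)$. So without continuity the constant-fitting bound of~\cite{nho} is attained.
\end{remark}

\section{Connecting the Bounds to GP Practice}\label{sec:practice}

\paragraph{Size limits and constant optimization.}
In the bound of~\cite{nho}, a size budget $s$ contributes a factor $\sqrt s$ to each of the two complexity terms. Theorem~\ref{thm:main} separates them. For fixed $RG$ and fixed accuracy, only structure selection can require polynomially many samples in $s$. If the structure is chosen in advance, a large tree generalizes from far fewer samples than it has constants, whichever optimizer fits them within $\Theta(R)$.

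\paragraph{Numerical stability.}
The bound uses only the sensitivity of the final prediction. By Lemma~\ref{lem:norm}, a large sensitivity in a subexpression that is undone higher in the tree is an artifact of coordinates. It may matter for rounding errors, but it does not enter \eqref{eq:gen}. Protected operators with jumps are covered only if varying the constants creates no jump at any node.

\paragraph{Shared constants.}
Graph-based and linear representations allow one constant to be used many times. Feldman's examples~\cite{feldman} are maxima of affine functions of $\theta$, so they can be built from binary $+,\times,\max$ once such reuse is allowed. Together with Theorem~\ref{thm:lower}(iii) and Remark~\ref{rem:cont}, this shows that reading each constant once, bounded arity, and continuity are each necessary for Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

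At any fixed accuracy below $RG/2$, the worst-case sample complexity of constant fitting in a continuous tree of bounded arity, as measured by Rademacher complexity, lies between $\Omega(\log p)$ and $p^{o(1)}$. For general Lipschitz models it is linear in $p$. At the rate $1/\sqrt m$, the best exponent of $p$ is strictly between $0$ and $1/2$.

These results concern orders of growth. Our $\beta$ is very large and our $\kappa$ is very small, so \eqref{eq:gen} is not a numerical improvement for small trees. The product $RG$ may itself grow with the tree, and the structure-selection term is unchanged. We do not know whether $p^{o(1)}$ can be replaced by a power of $\log p$, what the best exponent at the rate $1/\sqrt m$ is for binary operators, or whether that exponent is positive for purely arithmetic trees.

\end{document}
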